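# Recurrent Excitatory Networks of Infinite Extent: The Limits of the Asynchronous State

Claude

*Autonomous unpublished manuscript*

**Abstract.** The loop expansion describes noisy spiking neurons by perturbing a linearly stable fixed point of their rate equation. It is determined here which of these fixed points correspond to stationary states of the spiking network. The network is infinite, translation invariant and excitatory, time is discrete, and the number of neurons within one synaptic range is large but finite. In any dimension $d$, and apart from one critical input, the low fixed point of a bistable rate equation survives if and only if the half-spaces defined by its front speeds have no common point. When it survives, the loop series gives the stimulus response and the correlations with an error that vanishes at high density. Otherwise the network has a single, highly active state. For logistic neurons with total coupling $\lambda>4$, the surviving low spike probabilities end at $\exp[-D\lambda+O(\ln\lambda)]$, whereas linear stability allows values of order $1/\lambda$. The constant $D\in[1/(d+1),1/2]$ is a Tukey depth of the connectivity. Symmetric connectivities obey an equal-area rule, but for $d\ge2$ an open and dense set of bistable connectivities has two stationary states throughout an interval of inputs.

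## I. INTRODUCTION

Cortical neurons are embedded in sheets of tissue that extend far beyond the reach of their local connections. Analytic treatments of such networks usually begin with an asynchronous state, in which each neuron fires with probability $\hat p$ and correlations are small. Roberts [1] expanded responses and correlations about this state in chains of synaptic links. For logistic neurons each link carries a factor $\lambda\hat p(1-\hat p)$, where $\lambda$ is the total synaptic weight divided by the noise. He proposed that the expansion describes a cortical sheet whenever the underlying solution is stable in space and time. Later field theories of neural activity also expand about stable mean-field solutions [2,3].

This presupposes that the spiking network has a stationary state near the fixed point. The standard rigorous results do not settle the matter. Contraction arguments use the largest slope of the spike probability function, rather than its slope at $\hat p$ [4,5], and neural field limits concern finite times [6]. In an infinite sheet, noise ignites droplets of high activity of every size, and the question is whether the network removes them.

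Several answers are known in other settings. Equilibrium systems with long-range forces obey the Maxwell rule [7]. For certain rapidly stirred particle systems, survival is decided by the sign of one front speed [8]. Toom [9] characterized the deterministic monotone two-state automata that are stable under rare errors; for intrinsically random rules only partial criteria are available [10]. Simulations and droplet arguments indicate that direction-dependent front speeds allow two phases to coexist on open parameter sets [11,12].

The present article turns the droplet picture into a necessary and sufficient criterion for dense excitatory networks, away from critical inputs. No symmetry of the connectivity is assumed, the postsynaptic potential may have unbounded duration, and individual neurons remain noisy. The criterion can be far more restrictive than linear stability. With symmetric connections and $\hat p=0.01$, the asynchronous state is lost when the expansion parameter is only $0.093$.

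The next two subsections define the model and state the results. Section II studies a single front of the rate equation. Section III shows that high potentials are rare when the criterion holds, and Section IV derives the loop expansion from that estimate. Biological consequences are discussed last.

### A. Lattice of spike response neurons

Neurons occupy the lattice $\sigma^{-1}\mathbb Z^d$, so that $\sigma^d$ is their density. A *site* $z=(x,t)$ is a neuron at an integer time, and $S_z\in\{0,1\}$ indicates a spike.

The connectivity is a probability measure $W$ on $\mathbb R^d\times\{1,2,\dots\}$ with bounded density and finite mean. We write $(Y,T)$ for a displacement and delay drawn from $W$. An example is the Gaussian synaptic density with exponential postsynaptic potential used in [1]. Rounding $Y$ to the lattice gives a measure $W_\sigma$ with $\max W_\sigma\le C\sigma^{-d}$.

Given the past, neurons fire independently with probabilities $\phi(V_z)$, where
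$$
V_z=h+\lambda\sum_a W_\sigma(a)S_{z-a}. \tag{1}
$$
Here $h$ is the background input. The function $\phi$ increases from 0 to 1. Its derivative is continuous and positive, strictly increasing on $(-\infty,0]$ and strictly decreasing on $[0,\infty)$. After a shift, this covers all three spike probability functions of [1], including the logistic function $1/(1+e^{-V})$. We assume throughout that $\lambda\phi'(0)>1$, which puts the network beyond the usual contraction condition.

A *state* is a law of $S$, at all times, with these conditional probabilities. Every state can be realized as
$$
S_z=\mathbf 1\{L_z\le V_z\}, \tag{2}
$$
where the thresholds $L_z$ are independent with distribution function $\phi$.

Start from a silent past, or from a fully active past, and send the starting time to $-\infty$. The monotone limits $S^-$ and $S^+$ solve Eq. (2) almost surely, since ties have probability zero. Their laws are invariant in space and time, every solution lies between them, and both increase when thresholds are lowered.

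Exchanging spikes and silences replaces $\phi(V)$ by $1-\phi(-V)$ and $h$ by $-h-\lambda$. This *flip* preserves our assumptions, so each statement about low activity has a counterpart for high activity.

### B. Fixed points and critical inputs

Put $f_h(p)=\phi(h+\lambda p)$. The rate equation is $P=f_h(W*P)$. At a constant solution $\hat p=\phi(\hat V)$ we have $h=\hat V-\lambda\phi(\hat V)$. The right side has a local maximum $h_1$ at a negative potential and a local minimum $h_0$ at a positive one.

There are therefore two increasing branches of fixed points: $p_-(h)<\phi(0)$ for $h<h_1$, and $p_+(h)>\phi(0)$ for $h>h_0$. These are exactly the fixed points whose loop gain
$$
g=\lambda\phi'(\hat V)
$$
is less than one. For $h\in I=(h_0,h_1)$ they are separated by a third fixed point $p_0$.

For $h\in I$ and a unit vector $n$, a *front* is a solution $P(x,t)=u(n\cdot x-ct)$ with $u$ nonincreasing from $p_+$ to $p_-$. Section II shows that fronts exist and that their speed $c(n,h)$ is unique. Define
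$$
\begin{aligned}
\Omega_+(h)&=\{v\in\mathbb R^d: n\cdot v\le c(n,h)\text{ for all }n\},\\
\Omega_-(h)&=\{v\in\mathbb R^d: n\cdot v\ge c(n,h)\text{ for all }n\}.
\end{aligned} \tag{3}
$$
These are the Wulff shapes [13,14] associated with an active droplet and a quiet droplet. The critical inputs are
$$
h_+=\inf\{h\in I:\Omega_+(h)\ne\emptyset\},\qquad
h_-=\sup\{h\in I:\Omega_-(h)\ne\emptyset\}.
$$

**Theorem 1 (phase diagram).** *We have $h_0<h_-\le h_+<h_1$. For fixed $h$ the following hold, with limits taken as $\sigma\to\infty$.*

*(a) If $h<h_-$, the state is unique for all large $\sigma$, and its spike probability tends to $p_-(h)$.*

*(b) If $h_-<h<h_+$, the spike probabilities of $S^-$ and $S^+$ tend to $p_-(h)$ and $p_+(h)$. In particular these states are distinct for all large $\sigma$.*

*(c) If $h>h_+$, the state is unique for all large $\sigma$, and its spike probability tends to $p_+(h)$.*

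Thus every connectivity has a nonempty interval $(h_+,h_1)$ on which the loop series about $p_-$ converges but describes no state of the network. Below $h_+$ it does describe one.

**Theorem 2 (loop expansion).** *Fix $h<h_+$. Let $S=S^-$ and $\hat p=p_-(h)$, and put $G=\sum_{K\ge0}g^KW_\sigma^{*K}$. As $\sigma\to\infty$, $V_z\to\hat V$ in probability, and the following hold.*

*(a) There is $\theta<1$ with the following property for all large $\sigma$. If $S'$ is the minimal solution with an arbitrary set $B$ of sites silenced, then*
$$
\Pr(S_z\ne S'_z)\le \mathbb E\,\theta^N .
$$
*Here $N$ is the number of steps needed to reach $B$ by a walk that moves backward from $z$ with step law $W_\sigma$.*

*(b) Let one neuron receive an additional input $U$, of arbitrary amplitude, during $m<\infty$ time steps. Let $S'$ be the resulting minimal solution and $P^U=\phi(\hat V+U)$. Uniformly in the stimulus,*
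$$
\frac1m\sum_z\Big|\mathbb E S'_z-\mathbb E S_z-G*(P^U-\hat p)(z)\Big|\to0 .
$$

*(c) The correlations satisfy*
$$
\sum_z\Big|\operatorname{Cov}(S_0,S_z)-\hat p(1-\hat p)\sum_aG(a)G(z+a)\Big|\to0 .
$$

In [1] the value of $\hat p$ is set by slow adaptation, so it is natural to let the input adjust. Call $\hat p$ *sustainable* if, along some sequence $\sigma\to\infty$, there are inputs $h_\sigma$ and states invariant in space and time with $\mathbb ES_z\to\hat p$ and $\operatorname{Var}V_z\to0$.

**Corollary.** *Let $p_*=p_-(h_+)$. A value $\hat p$ on the lower stable branch is sustainable if $\hat p<p_*$, and is not sustainable if $\hat p>p_*$.*

To evaluate the boundary we use the maximal Tukey depth of the velocity $Y/T$,
$$
D=\max_v\min_n\Pr\{n\cdot(Y/T-v)\ge0\}.
$$
The extrema are attained and $D\le1/2$, because $Y/T$ has a density. Rado's theorem [15] states that every probability measure on $\mathbb R^d$ has a point such that each closed half-space containing it has mass at least $1/(d+1)$. Hence $D\ge1/(d+1)$.

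**Theorem 3 (critical inputs).**

*(a) If $d=1$, or if $Y$ and $-Y$ have the same law, then $h_-=h_+$. In the symmetric case the common value is the unique root in $I$ of*
$$
\int_{p_-(h)}^{p_+(h)}[f_h(p)-p]\,dp=0. \tag{4}
$$

*(b) For every connectivity,*
$$
h_1-D\lambda\le h_+\le\inf_{V\ge0}\,[V-D\lambda\phi(V)]. \tag{5}
$$
*For logistic neurons, $|\ln p_*+D\lambda|\le\ln\lambda+3$.*

*(c) If $d\ge2$, then $h_-<h_+$ on an open and dense set of the pairs $(\lambda,W)$ allowed above, where distances between kernels are measured in total variation.*

## II. SINGLE FRONT

Bistable fronts have been studied extensively [16–18]. We give short proofs of the facts that we need, because our kernels combine asymmetry with unbounded delays. For a fixed direction $n$ write
$$
A_cu(\xi)=\mathbb E\,u(\xi-n\cdot Y+cT),\qquad Q_{h,c}u=f_h(A_cu).
$$
A front solves $u=Q_{h,c}u$. All profiles below are bounded and nonincreasing. Since $Y$ has a density, $A_cu$ is continuous.

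### A. Comparison of speeds

A front is strictly decreasing. To see this, let $\kappa$ be the law of $n\cdot Y-cT$, and let $\Sigma$ be the support of $du$. The front equation gives $\Sigma+\operatorname{supp}\kappa\subset\Sigma$. The measure $\kappa$ charges both half-lines, since otherwise $f_h(u)-u$ would have only one sign. Its support has positive Lebesgue measure, so the sum of two copies contains an interval. The additive semigroup that the support generates is therefore $\mathbb R$, and $\Sigma=\mathbb R$.

**Lemma 1.** *Let $u$ be a front with input $h$ and speed $c$. Suppose that $\bar h\ge h$, that $\bar u\ge Q_{\bar h,\bar c}\bar u$, and that $\bar u(-\infty)\ge p_+>\bar u(\infty)$. Then $c\le\bar c$, strictly if $\bar h>h$.*

*Likewise, if $\underline u\le Q_{h,\underline c}\underline u$ and $\underline u(\infty)\le p_-<\underline u(-\infty)$, then $c\ge\underline c$.*

*Proof.* The second statement follows from the first by the flip. If the first fails, then $\bar c\le c$ and $(\bar h,\bar c)\ne(h,c)$. The continuous function $\bar A=A_{\bar c}u+(\bar h-h)/\lambda$ then exceeds $A_cu$ everywhere.

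We have $\bar u(\infty)\ge f_h(\bar u(\infty))$, so $\bar u\ge p_-$. The quantity $\sup_\xi[u(\xi-s)-\bar u(\xi)]$ is continuous in $s$. Its limit is nonpositive as $s\to-\infty$ and positive as $s\to\infty$. For any small $\varepsilon>0$ we can therefore translate $\bar u$ so that $\sup(u-\bar u)=\varepsilon$. It follows that
$$
\varepsilon\le\sup_\xi\,[f_h(A_cu)-f_h(\bar A-\varepsilon)].
$$
Outside a fixed compact interval, $A_cu$ is close to $p_\pm$, and the bracket is at most a fixed fraction of $\varepsilon$ smaller than one. On that interval the bracket is negative for small $\varepsilon$. This is a contradiction. ∎

### B. Existence of fronts

We use two observations. First, a sequence of solutions of $u=Q_{h,c}u$ with convergent parameters $(n,c,h,\lambda,W)$ has a subsequence converging pointwise to a solution. This follows from Helly's selection theorem, because $\xi-n\cdot Y+cT$ is almost surely a continuity point of the limit. The limits of any solution at $\pm\infty$ are fixed points of $f_h$.

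Second, with $\bar v=\mathbb EY/\mathbb ET$, Fubini's theorem shows that every solution satisfies
$$
\int[f_h(A_cu)-A_cu]\,d\xi=[u(-\infty)-u(\infty)]\,(c-n\cdot\bar v)\,\mathbb ET . \tag{6}
$$

**Lemma 2.** *For every $n$ and $h\in I$ there is a front. Its speed is unique, strictly increasing in $h$, and continuous in $(n,h,\lambda,W)$.*

*Proof.* Fix $q_-\in(p_-,p_0)$ and $q_+\in(p_0,p_+)$. Choose $C$ so large that $\alpha=\Pr(|Y|\ge C)$ satisfies $f_h(q_-+\alpha)<q_-$ and $f_h(q_+-\alpha)>q_+$.

As in the self-similar method of Dafermos [19], let the speed vary slowly with position. Consider the map $u(\xi)\mapsto (Q_{h,\varepsilon\xi}u)(\xi)$, which preserves order and monotonicity. The step from $p_+$ to $q_-$ at $C/\varepsilon$ is a supersolution. The step from $q_+$ to $p_-$ at $-C/\varepsilon$ is a smaller subsolution. Monotone iteration gives a continuous fixed profile between them. It takes the values $q_\pm$ at points $\xi_+<\xi_-$ with $|\varepsilon\xi_\pm|\le C$.

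Center the profile at $\xi_\pm$ and let $\varepsilon\to0$ along a subsequence. As in the first observation, we obtain solutions $u_\pm$ with $u_\pm(0)=q_\pm$ and constant speeds $c_+\le c_-$. If neither is a front, then $u_+$ joins $p_+$ to $p_0$, and $u_-$ joins $p_0$ to $p_-$. Equation (6) then gives $c_+>n\cdot\bar v>c_-$, which is impossible. This is the counter-propagation argument of [18].

Uniqueness and strict monotonicity of the speed follow from Lemma 1. Comparison with the steps from $1$ to $q_-$ and from $q_+$ to $0$ gives $|c|\le C$, locally uniformly in the parameters. Along a convergent sequence of parameters, center the fronts at the levels $q_\pm$ and extract limits with a common speed. By Eq. (6), one of the two limits is again a front. Uniqueness of its speed proves continuity. ∎

### C. Order of the critical inputs

The sets $\Omega_+(h)$ increase with $h$, and the sets $\Omega_-(h)$ decrease. The flip exchanges them. By compactness and Farkas' lemma, $\Omega_+(h)$ is empty if and only if there are finitely many directions $n_i$ and numbers $a_i>0$ with
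$$
\sum_i a_in_i=0,\qquad \sum_i a_i\,c(n_i,h)<0. \tag{7}
$$
Emptiness of either set is thus an open condition in $(h,\lambda,W)$.

For $h$ close to $h_1$ we have $\bar v\in\Omega_+(h)$. Otherwise take fronts with $h\uparrow h_1$ and $c<n\cdot\bar v$. Their speeds are bounded below by Lemma 2. Center them at a level strictly between the two fixed points of $f_{h_1}$, and extract a limit. Since $f_{h_1}(p)\ge p$ between those fixed points, strictly in the interior, Eq. (6) gives $c>n\cdot\bar v$ for the limit. This contradiction proves $h_+<h_1$, and the flip gives $h_->h_0$.

Finally, suppose that $h<h'$, $v\in\Omega_+(h)$ and $v'\in\Omega_-(h')$. Then $n\cdot v<n\cdot v'$ for every $n$, which is impossible. Hence $h_-\le h_+$.

### D. Comparison with the equal-area rule

We prove Theorem 3(a). For $d=1$, $\Omega_+$ is nonempty exactly when $c(1,h)+c(-1,h)\ge0$, and $\Omega_-$ exactly when this sum is nonpositive. Thus $h_-=h_+$.

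For symmetric $Y$ we follow [16]. Let $u$ be a front and $\nu=-du$. Writing $u(\xi)=p_-+\nu((\xi,\infty))$ and exchanging two copies of $\nu$ gives
$$
\int A_0u\,d\nu=p_-(p_+-p_-)+\tfrac12(p_+-p_-)^2=\int u\,d\nu .
$$
Since $A_cu=f_h^{-1}(u)$, we obtain
$$
\int(A_0u-A_cu)\,d\nu=\int_{p_-}^{p_+}[p-f_h^{-1}(p)]\,dp=\int_{p_-}^{p_+}[f_h(p)-p]\,dp .
$$
The left side has the sign of $c$. Thus all speeds have the sign of the integral in Eq. (4), and by Lemma 2 that integral has at most one root. A positive sign puts $0$ in $\Omega_+$, and a negative sign puts $0$ in $\Omega_-$. By continuity the integral vanishes on $[h_-,h_+]$, which proves the claim. ∎

### E. Depth of the connectivity

We prove Theorem 3(b). Let $v$ attain the depth $D$. Fix $V\ge0$ and put $h=V-D\lambda\phi(V)$. Then $h>h_0$, and we may assume $h<h_1$. For every $n$, the step from $\phi(V)$ to $0$ at the origin is a subsolution with speed $n\cdot v$, because behind the step its average is at least $D\phi(V)$. Lemma 1 gives $v\in\Omega_+(h)$, which is the upper bound in Eq. (5).

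For the lower bound, let $q$ be the lower fixed point of $f_{h_1}$. Given any $v$, choose $n$ with $\Pr\{n\cdot(Y/T-v)\ge0\}\le D$. The step from $1$ to $q$ is a supersolution with speed $n\cdot v$ and input $h_1-D\lambda$, because ahead of the step its average is at most $D+q$. For $h\in I$ below this input, Lemma 1 gives $c(n,h)<n\cdot v$. Hence $\Omega_+(h)$ is empty.

For logistic neurons, evaluation at $V=\pm\ln\lambda$ gives $h_1\ge-\ln\lambda-1$ and
$$
-D\lambda-\ln\lambda-1\le h_+\le-D(\lambda-1)+\ln\lambda . \tag{8}
$$
Moreover $\ln p_*-h_+=\lambda p_*+\ln(1-p_*)$. This lies in $[0,2]$, because $p_*<1/2$, $\lambda>4$ and $\lambda p_*(1-p_*)<1$. ∎

### F. Patchy projections

We prove Theorem 3(c). The inequality $h_-<h_+$ holds exactly when both sets in Eq. (3) are empty at some input. This is an open condition by Section II C.

For density, suppose that $h_-=h_+=h$. Both sets are then nonempty at $h$, which forces $c(n,h)=n\cdot v$ for some $v$. Take unit vectors $n_1,n_2,n_3$ with sum zero. Let $H_R$ be the uniform distribution on the three unit balls centered at $Rn_i$, with delay one. Put $\Delta=p_+-p_-$. Replace $\lambda W$ by $\lambda W+\eta H_R$, and replace $h$ by
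$$
h'=h-\eta(p_-+\Delta/2).
$$
We take $\eta$ small and then $R$ large.

Let $u$ be an original front with normal $n_i$ and speed $c=n_i\cdot v$. Let $\psi$ equal $\Delta/8$ for $\xi\le-R/4$, vanish for $\xi\ge-R/8$, and be linear in between. We claim that $u+\psi$ is a supersolution of the new equation, with speed $c$ and input $h'+\eta\Delta/16$.

As $R\to\infty$, $A_c\psi=\psi+o(1)$ uniformly. Where $\psi>0$, the slope of $f_h$ on $[A_cu,\infty)$ is at most a constant $\gamma<1$.

For $\xi\ge-R/4$, two of the three patches sample $u+\psi$ far ahead of the front. The average over $H_R$ is then at most $p_-+3\Delta/8+o(1)$. The new right side is therefore at most $f_h(A_cu+\psi)\le u+\psi$. For $\xi<-R/4$, it is at most $u+\gamma\Delta/8+O(\eta)\le u+\psi$. This proves the claim.

Lemma 1 shows that the new speeds at input $h'$ are strictly below $n_i\cdot v$. Their sum is negative, so the new set $\Omega_+(h')$ is empty. The choice of $h'$ commutes with the flip, so the new set $\Omega_-(h')$ is empty as well. ∎

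## III. NETWORKS WITH SPIKING NOISE

Inside an ignited droplet the gain of a link can exceed one. We must show that a long chain of links seldom meets such regions.

Call a set $F$ of sites *thin* if it contains at most two sites at each time. Then $W_\sigma*\mathbf 1_F\to0$, uniformly over sites and thin sets. Let $S^{\pm,F}$ be the extreme solutions when the sites of $F$ are forced to fire.

**Proposition.** *Consider either*

*(i) $S^{-,F}$ with $h<h_+$, or*

*(ii) $S^{+,F}$ with $h<h_-$.*

*There are $V_*\in(h+\lambda p_-(h),0)$ with $\lambda\phi'(V_*)<1$, and numbers $\varepsilon_\sigma\to0$, such that for every thin $F$ and any $K$ sites at distinct times,*
$$
\Pr(V>V_*\text{ at all }K\text{ sites})\le\varepsilon_\sigma^K . \tag{9}
$$

The proof occupies this section. Fix $h'\in I$ with $h<h'<h_+$ in case (i), and with $h<h'<h_-$ in case (ii). Put $c(n)=c(n,h')$ and $V_*=h'+\lambda p_-(h')$. A site is *hot* if $V_z>V_*$.

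In case (i) it suffices, by monotone convergence, to treat a network that is silent before some time. Our bounds will not depend on that time.

### A. Tracing a hot site backward

Set $\eta=(h'-h)/(4\lambda)$. Choose an integer $\rho$ such that
$$
\mathcal A=\{(y,s):|y|\le\rho,\ 1\le s\le\rho\}
$$
has $W_\sigma$-mass at least $1-\eta$ for all $\sigma\ge1$. The sites of $z-\mathcal A$ are the *predecessors* of $z$.

Write $L_z=\max(L'_z,L''_z)$, where $L'$ and $L''$ are independent with distribution functions $\phi^{1-\zeta}$ and $\phi^\zeta$. Choose $\zeta>0$ so small that $\phi^{1-\zeta}\le\phi+\eta/4$.

For a function $b$ on space-time, call $z$ *typical for $b$* if
$$
\sum_{a\in\mathcal A}W_\sigma(a)\mathbf 1\{L'_{z-a}\le b(z-a)\}\le (W*\phi(b))(z)+\eta .
$$
If $\phi(b)$ is uniformly continuous, Hoeffding's inequality bounds the probability of failure by $e^{-\sigma^d/C}$ for large $\sigma$.

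Suppose that $z$ is typical for $b$ and that $V\le b$ at its predecessors. The tail of $W_\sigma$ and the set $F$ each contribute at most $\lambda\eta$ to $V_z$, so
$$
V_z\le h'-\lambda\eta+\lambda\,(W*\phi(b))(z). \tag{10}
$$

We use two kinds of function $b$. The first kind consists of the constants
$$
b_0=h'+\lambda,\qquad b_{i+1}=h'-\lambda\eta+\lambda\phi(b_i).
$$
They decrease to a limit below $h'+\lambda p_+(h')$. Fix $i_*$ with $\phi(b_{i_*})<p_+(h')$.

For the second kind, let $\mathcal N$ be a finite set of directions, and let $u_n$ be fronts at input $h'$. Choose $M_0$ such that, for all $n\in\mathcal N$,
$$
u_n(-M_0)\ge\phi(b_{i_*}),\qquad u_n(M_0)\le\phi(V_*+\lambda\eta).
$$
For $z=(x,t)$ put
$$
b_{z,n}(x',t')=\phi^{-1}\big(u_n(M_0+n\cdot(x'-x)-c(n)(t'-t))\big).
$$
This function satisfies $b=h'+\lambda W*\phi(b)$, $b\ge V_*$ and $b(z)\le V_*+\lambda\eta$.

Fix an integer $\tau\ge\rho$. *Layer* $k$ consists of the times $(k-1)\tau<t\le k\tau$, and *slab* $k$ consists of its last $\rho$ times. Call $z$ *regular* if all sites within distance $2\rho(\tau+i_*+1)$ of it are typical for $b_0,\dots,b_{i_*}$ and for every $b_{z,n}$ with $n\in\mathcal N$.

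**Lemma 3.** *Let $z=(x,t)$ be a hot regular site in layer $k$, and let $n\in\mathcal N$. Then slab $k-1$ contains a hot site $(x',t')$ with $|x'-x|\le\rho\tau$. If $z$ lies in slab $k$, this site can be chosen with*
$$
n\cdot(x'-x)\ge-c(n)\tau-M, \tag{11}
$$
*where $M=2M_0+\rho\max_n|c(n)|$ does not depend on $\tau$.*

*Proof.* Let $\mathcal B$ be the part of slab $k-1$ within spatial distance $\rho\tau$ of $x$. Repeated use of Eq. (10) gives $V\le b_{i_*}$ on $\mathcal B$.

Suppose that $V\le b_{z,n}$ on $\mathcal B$. Consider the cone $|x'-x|\le\rho(t-t')$ in layer $k$. Each predecessor of a site in this cone lies in the cone or in $\mathcal B$. Induction on time, using Eq. (10), gives $V_z\le b_{z,n}(z)-\lambda\eta\le V_*$. This contradicts the hypothesis.

Hence $b_{z,n}<V\le b_{i_*}$ at some site of $\mathcal B$. That site is hot, and the argument of $u_n$ there exceeds $-M_0$. If $z$ is in slab $k$, then $|t-t'-\tau|<\rho$, and Eq. (11) follows. ∎

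### B. Blocks and their parents

A velocity $v$ and a radius $R\ge\sqrt d$ will be chosen below. The *block* $\beta=(j,k)\in\mathbb Z^d\times\mathbb Z$ consists of the sites of layer $k$ within spatial distance $R$ of $j+k\tau v$. Blocks overlap and cover all sites.

A block is *hot* if it contains a hot site of slab $k$, and *faulty* if it contains a site that is not regular. Faults depend only on $L'$, with a range that is bounded independently of $\sigma$. Their probability is at most $C\sigma^{2d}e^{-\sigma^d/C}$.

We shall arrange the following two properties.

**(P1)** There are linear forms $\ell_1,\dots,\ell_q$ with sum zero such that each hot, nonfaulty block $\beta$ has hot *parents* $\pi_1\beta,\dots,\pi_q\beta$. They lie in the preceding layer, at bounded distance, and satisfy $\ell_i(\pi_i\beta)\ge\ell_i(\beta)+1$.

**(P2)** Almost surely, only finitely many blocks are reached from a hot block by following parents and stopping at faults.

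*Case (i).* Take $\mathcal N=\{n_1,\dots,n_q\}$ from Eq. (7), scaled so that $\sum a_ic(n_i)=-1$. Let $v=0$ and $R=\sqrt d$, and put
$$
\ell_i(j,k)=a_i\,n_i\cdot j-\big(a_ic(n_i)+1/q\big)\tau k .
$$
These forms sum to zero. Let $\pi_i\beta$ be a block containing the site supplied by Lemma 3 for $n_i$. By Eq. (11),
$$
\ell_i(\pi_i\beta)-\ell_i(\beta)\ge\tau/q-a_i(M+2\sqrt d),
$$
which is at least one for large $\tau$. Property (P2) holds because no site is hot before the starting time.

*Case (ii).* Choose $v\in\Omega_-(h'')$ with $h''>h'$. By Lemma 2 there is $\delta>0$ with $c(n)\le n\cdot v-3\delta$ for all $n$. Let $\mathcal N$ be a $\delta/(\rho+|v|)$-net of the unit sphere. Choose $\tau$ with $2\delta\tau-M\ge2$, and put
$$
C_1=(\rho+|v|)\tau,\qquad R=C_1^2+\sqrt d .
$$

Let $(j,k)$ be hot and not faulty, with a hot slab site at position $x$. We show that $(j',k-1)$ is hot for both $j'=j\pm e_1$. The vector $y=j'+k\tau v-x$ has length at most $R+1$. Apply Lemma 3 with $n\in\mathcal N$ closest to the direction of $y$, or with any $n$ if $y=0$. Then $w=x'-x+\tau v$ satisfies $|w|\le C_1$ and $y\cdot w\ge2|y|$. Therefore
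$$
|j'+(k-1)\tau v-x'|^2=|y-w|^2\le|y|^2-4|y|+C_1^2\le R^2 .
$$
The last step follows by convexity from the cases $|y|=0$ and $|y|=R+1$. This proves (P1) with $\ell_{1,2}(j,k)=\pm j_1$.

For (P2), note that the set reached from a given block through these two parents, stopping at faults, is determined by $L'$. If the initial block is hot, all members of the set are hot. Suppose that the set is infinite. Since $L''$ is independent of $L'$, almost surely some member has $L''>h+\lambda$ at all predecessors of its sites. In that block $V\le h+2\lambda\eta<V_*$, so it is not hot. This proves (P2).

### C. Counting faults

Properties (P1) and (P2) allow us to apply Toom's lemma, which is proved in the Appendix. For each hot or faulty block it supplies a set of $m\ge1$ faulty blocks. This set lies within distance $Cm$ of the given block and belongs to a deterministic list of at most $C^m$ sets.

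By Lemma 3, each hot site lies within bounded distance of a hot or faulty block. The same conclusion therefore holds for hot sites, with a larger $C$.

Among any $m$ blocks, a fixed fraction have mutually independent fault events. The probability that all $m$ are faulty is thus at most $\varepsilon^m$, where $\varepsilon\to0$ as $\sigma\to\infty$.

Now suppose that $K$ sites at distinct times are hot. Let them lie in layers $k_i$ and have fault sets of sizes $m_i$. Select disjoint intervals $[k_i-Cm_i,k_i+Cm_i]$ greedily, in decreasing order of length. Every $k_i$ is within $2Cm_j$ of some selected center $k_j$, and each layer contains at most $\tau$ of the sites. The selected fault sets are therefore disjoint and have total size at least $K/C'$.

Summing over the selected indices, the sizes and the lists bounds the probability by
$$
\varepsilon^{K/(2C')}\Big(1+\sum_{m\ge1}(C\sqrt\varepsilon)^m\Big)^K\le\big(2\varepsilon^{1/(2C')}\big)^K
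$$
for large $\sigma$. This proves the Proposition. ∎

## IV. LOOP EXPANSION OF THE SURVIVING STATE

Fix $h<h_+$, and let $\hat p=p_-(h)$ and $\hat V=h+\lambda\hat p$. For a thin set $F$, let $\overline V$ and $\underline V$ be the potentials of the minimal solutions with $F$ forced to fire and with $F$ silenced. Neither depends on the thresholds in $F$.

**Lemma 4.** *Both $\overline V_z$ and $\underline V_z$ tend to $\hat V$ in probability, uniformly in $z$ and $F$.*

*Proof.* For any constant $b$,
$$
\overline V\le h+\lambda W_\sigma*\big(\mathbf 1\{L\le b\}+\mathbf 1\{\overline V>b\}+\mathbf 1_F\big).
$$
Suppose that $\Pr(\overline V_z>b)\to0$ uniformly. The law of large numbers and Markov's inequality then give the same conclusion for every $b'>h+\lambda\phi(b)$.

The Proposition lets us start at $b=V_*$. The map $b\mapsto h+\lambda\phi(b)$ is a contraction of $(-\infty,V_*]$ with fixed point $\hat V$, so the conclusion holds for all $b>\hat V$. The argument for $\underline V$ is the same, starting from $\underline V\ge h$. Finally, $\underline V\le\overline V$. ∎

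### A. Chains of synaptic links

Let $S$ and $S'$ be extreme solutions built from the same thresholds, possibly with some sites forced, silenced or stimulated. Let $V$ and $V'$ be given by Eq. (1), and put $\delta S=S'-S$. Define the random gain
$$
\Xi_z=\lambda\,\frac{\mathbf 1\{L_z\le V'_z\}-\mathbf 1\{L_z\le V_z\}}{V'_z-V_z}\ge0,
$$
with $\Xi_z=\lambda\phi'(V_z)$ if $V'_z=V_z$. At each unperturbed site,
$$
\delta S_z=\Xi_z\,(W_\sigma*\delta S)(z). \tag{12}
$$

Iterating Eq. (12) gives an exact expansion in *chains* $z_0,z_1,\dots,z_K$ with strictly decreasing times. A chain carries the weight $\prod_i W_\sigma(z_{i-1}-z_i)$ and the gain $\Xi_{z_0}\cdots\Xi_{z_{K-1}}$. For fixed $K$, the weights sum to one when either end is fixed.

Let $\Pi$ be the average of the gain over $L_{z_0},\dots,L_{z_{K-1}}$, with all other thresholds held fixed. De Maere and Ponselet [20] combined paths of influence with Toom's graphs for nearly deterministic automata. Here we decouple a chain from its surroundings by forcing its sites to fire.

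**Lemma 5.** *There is $\theta\in(g,1)$ such that, for large $\sigma$, every chain satisfies $\|\Pi\|_{L^2}\le\theta^K$ in each of these situations:*

1. *$S=S^-$, and $S'$ is the minimal solution with some set silenced.*
2. *$h<h_-$, $S=S^-$ and $S'=S^+$.*
3. *Both solutions are minimal and are perturbed only on a set $F_0$ of sites at distinct times.*

*In the third situation, $\|\Pi-g^K\|_{L^2}\to0$ for each $K$, uniformly over chains and perturbations.*

*Proof.* Let $F$ be the chain, together with $F_0$ in the third situation. This set is thin. Both solutions lie below $S^{-,F}$, or below $S^{+,F}$ in the second situation. Hot sites will refer to this dominating solution, which does not depend on the thresholds of the chain.

The average of $\Xi_z$ over $L_z$ is the mean of $\lambda\phi'$ between $V_z$ and $V'_z$. It is at most $\theta_0=\lambda\phi'(V_*)$ unless $z$ is hot, and it is always at most $\lambda\phi'(0)$. The factor at a site does not depend on later thresholds. We may therefore integrate successively over $L_{z_0},L_{z_1},\dots$, which gives
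$$
\Pi^2\le\prod_{i<K}\big(\theta_0^2+\lambda^2\phi'(0)^2\,\mathbf 1\{z_i\text{ hot}\}\big).
$$
Expanding the product and using Eq. (9) yields
$$
\mathbb E\Pi^2\le\big(\theta_0^2+\lambda^2\phi'(0)^2\varepsilon_\sigma\big)^K .
$$
Any $\theta\in(\theta_0,1)$ will thus serve.

In the third situation, $V$ and $V'$ lie between $\underline V$ and $\overline V$. The same integrations place $\Pi$ between the products of the minima and of the maxima of $\lambda\phi'$ on the intervals $[\underline V_{z_i},\overline V_{z_i}]$. These products are bounded, and they tend to $g^K$ by Lemma 4. ∎

### B. Uniqueness and equivalent networks

*Proof of Theorem 1.* The order of the critical inputs was proved in Section II C. Lemma 4 with $F=\emptyset$ shows that the potential of $S^-$ tends to $\hat V$, and hence $\mathbb ES^-_z\to p_-(h)$, whenever $h<h_+$.

If $h<h_-$, iterate Eq. (12) $K$ times for the pair $S^-,S^+$. Lemma 5 gives $\mathbb E(S_z^+-S_z^-)\le\theta^K$ for every $K$. Hence $S^-=S^+$, and the state is unique. The flip supplies the remaining assertions. ∎

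*Proof of the Corollary.* If $\hat p<p_*$, use $S^-$ at the input with $p_-(h)=\hat p$, and apply Lemma 4.

Conversely, if $\hat p$ is sustainable, then $h_\sigma\to\phi^{-1}(\hat p)-\lambda\hat p$. When $\hat p>p_*$ lies on the lower branch, this limit exceeds some $h'>h_+$. The states then eventually dominate $S^-$ at input $h'$, whose spike probability tends to $p_+(h')>\hat p$. This is a contradiction. ∎

*Proof of Theorem 2(a).* Iterate Eq. (12), stopping each chain when it enters $B$ or reaches length $K$. Lemma 5 gives $\Pr(S_z\ne S'_z)\le\mathbb E\,\theta^{\min(N,K)}$. Now let $K\to\infty$. ∎

In particular, a sufficiently large finite patch, started from silence sufficiently early, reproduces the spikes at its center with high probability. This justifies the reduction to equivalent networks proposed in [1] for the low state, throughout $h<h_+$.

### C. Stimulation effects

We prove Theorem 2(b). At the stimulated sites, Eq. (12) acquires the source term
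$$
J_z=\mathbf 1\{L_z\le V'_z+U_z\}-\mathbf 1\{L_z\le V'_z\}.
$$
We have $|J_z|\le1$. By Lemma 4, $\mathbb EJ_z=P^U_z-\hat p+o(1)$, uniformly in the stimulus.

Since $\delta S$ vanishes before the stimulus, $\mathbb E\,\delta S_z$ is a sum over chains from $z$ to stimulated sites. Each chain contributes its weight times $\mathbb E[\Pi J_{z_K}]$. For fixed $K$, Lemma 5 shows that this expectation equals $g^K(P^U_{z_K}-\hat p)+o(1)$. The error is also bounded by $2\theta^K$. The chains of length $K$ ending at stimulated sites have total weight $m$, so dominated convergence in $K$ completes the proof. ∎

### D. Correlation functions

We prove Theorem 2(c). Order the sites lexicographically, with time first. Let $\mathcal F_{<a}$ and $\mathcal F_{\le a}$ be generated by the corresponding thresholds. Let $S^{a,1}$ and $S^{a,0}$ be the minimal solutions with site $a$ forced and silenced, and put
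$$
R_a(z)=\mathbb E[S_z^{a,1}-S_z^{a,0}\mid\mathcal F_{<a}].
$$
Then
$$
\mathbb E[S_z\mid\mathcal F_{\le a}]-\mathbb E[S_z\mid\mathcal F_{<a}]=(S_a-\phi(V_a))\,R_a(z).
$$
Such differences form an orthogonal decomposition of any centered square-integrable function of the thresholds, as one sees by approximating with functions of finitely many. With $\chi=\phi(V_0)(1-\phi(V_0))$, translation invariance gives
$$
\operatorname{Cov}(S_0,S_z)=\sum_a\mathbb E[\chi\,R_0(a)R_0(z+a)]. \tag{13}
$$

By Eq. (12), $R_0(a)$ is the weighted sum of $\mathbb E[\Pi\mid\mathcal F_{<0}]$ over chains from $a$ to $0$. Lemma 5, Minkowski's inequality and dominated convergence show that $\sum_a|R_0(a)-G(a)|\to0$ in $L^2$. Also $\chi$ is bounded and tends to $\hat p(1-\hat p)$ in probability, while $\sum_aG(a)=1/(1-g)$. Substitution in Eq. (13) proves the claim. ∎

The limit has the linear-response form familiar from Hawkes networks [21]. It includes pairs of chains leaving a common ancestor, in addition to the direct chains counted in [1].

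## V. APPLICATIONS TO BIOLOGICAL NETWORKS

Consider logistic neurons with $\lambda>4$ and $\hat p<1/2$. The loop series converges when $\lambda\hat p(1-\hat p)<1$. For any symmetric synaptic density, Eq. (4) gives $h_\pm=-\lambda/2$. Within the range of convergence, the boundary of the asynchronous state is therefore
$$
\lambda=\frac{2}{1-2\hat p}\,\ln\frac{1-\hat p}{\hat p}. \tag{14}
$$
This value depends neither on the dimension nor on the time course of the postsynaptic potential. At $\hat p=0.01$ the series converges up to $\lambda\approx101$, but the asynchronous state ends at $\lambda\approx9.4$.

Asymmetric connections can help, by an amount that the dimension limits. In a two-dimensional sheet $D\ge1/3$, and Eq. (8) shows that no connectivity in our class sustains $\hat p=0.01$ for $26\le\lambda\le101$. The value $D=1/(d+1)$ is attained by small equal patches at the vertices of a simplex, with unit delay. By Eq. (5), these networks recover the linear criterion as $d\to\infty$.

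The obstruction persists in the presence of moderate inhibition. Subtract from Eq. (1) any translation-invariant inhibitory input of total weight $\lambda_I$, as in the cortical model of [1]. Every state then dominates the purely excitatory solution $S^-$ at input $h-\lambda_I$. For symmetric excitation, the proof of the Corollary excludes $\hat p<1/2$ whenever
$$
\lambda\left(\tfrac12-\hat p\right)-\lambda_I(1-\hat p)>\ln\frac{1-\hat p}{\hat p}.
$$
This holds for $\hat p=0.01$, $\lambda=40$ and $\lambda_I=15$, although the loop series then converges absolutely with ratio below $0.55$. With inhibition we have only this exclusion, not an exact criterion.

Theorem 3(c) shows that, for $d\ge2$, arbitrarily weak patchy projections can make a sufficiently dense network permanently bistable over an interval of inputs. Persistent activity in such a network does not require the input to be tuned to a single value.

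Three limitations should be kept in mind. The full phase diagram at the critical inputs $h_\pm$ is not decided. The required density is not estimated. Finally, the results concern stationary states: a fixed point with $h_+<h<h_1$ may still describe a long transient, whose duration we have not computed.

In summary, the stationary states of a dense, infinite excitatory network are selected by the speeds of its fronts. Away from the critical input, the low fixed point of a bistable network survives exactly when the set $\Omega_+$ is empty. In that case the loop series is asymptotically exact and the removal of distant neurons has an exponentially small effect.

## APPENDIX: TOOM'S LEMMA

The following result is due to Toom [9]. The proof follows the cluster construction of Berman and Simon [22]; see also [10].

**Lemma 6.** *Let $\ell_1,\dots,\ell_q$ be linear forms with sum zero. Let $\mathcal G\subset\mathbb Z^d\times\mathbb Z$ be finite, with some points declared faulty. Suppose that each other point $\beta$ has parents $\pi_i\beta\in\mathcal G$ in the preceding layer, within distance $r$, with $\ell_i(\pi_i\beta)\ge\ell_i(\beta)+1$.*

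*Then each point of $\mathcal G$ lies in a connected graph that has $m\ge1$ marked faulty vertices and at most $Cm$ edges, each of length at most $2r$. The constant $C$ depends only on $r$ and the forms.*

*Proof.* An *arrow* joins a nonfaulty point to one of its parents. A *fork* joins two parents of the same point. Restrict the graph of arrows to layers at most $k$, and call the intersection of a component with layer $k$ a *cluster*. A faulty point is a cluster by itself. Put $C_0=2r\sum_i\|\ell_i\|$.

We prove the following by induction on the layer. Any points $\beta_1,\dots,\beta_q$ of one cluster lie in a connected graph, within the corresponding component, that has $m\ge1$ marked faults, $m-1$ forks and $a$ arrows, where
$$
a+\sum_i\ell_i(\beta_i)\le C_0(m-1). \tag{A1}
$$
For a faulty point, take that point alone.

Otherwise put $\gamma_i=\pi_i\beta_i$. The clusters of the preceding layer that belong to our component are connected to each other by forks. Choose a minimal tree of clusters and forks containing all the $\gamma_i$, and let $s$ be its number of clusters.

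For each cluster $B$ of the tree, set $\beta_i^B=\gamma_i$ if $\gamma_i\in B$. Otherwise let $\beta_i^B$ be the endpoint in $B$ of the first fork on the way to $\gamma_i$. For each fork and each $i$, exactly one endpoint is assigned in this way. By minimality both sides of the fork contain some $\gamma_i$, so both endpoints are assigned for some index. Since the forms sum to zero, each fork contributes at least $-C_0$ to the following sum:
$$
\sum_B\sum_i\ell_i(\beta_i^B)\ge\sum_i\ell_i(\gamma_i)-C_0(s-1)\ge q+\sum_i\ell_i(\beta_i)-C_0(s-1).
$$

Apply the induction hypothesis in each $B$. Add the $s-1$ forks of the tree and the arrows from $\beta_i$ to $\gamma_i$. The resulting graph is connected. Its marked faults are distinct, because the smaller graphs lie in disjoint components. Thus $m=\sum_Bm_B$, there are $m-1$ forks, and $a\le q+\sum_Ba_B$. Adding the inequalities gives Eq. (A1).

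Taking all the $\beta_i$ equal yields $a\le C_0(m-1)$, which proves the lemma. ∎

A connected graph can be traversed by a walk that uses each edge twice. The number of possible marked sets of size $m$ for a given point is therefore at most exponential in $m$, as used in Section III C.

## REFERENCES

[1] P. D. Roberts, *Recurrent biological neural networks: The weak and noisy limit*, arXiv:cond-mat/0305515.

[2] M. A. Buice and J. D. Cowan, Phys. Rev. E **75**, 051919 (2007).

[3] G. K. Ocker, K. Josić, E. Shea-Brown, and M. A. Buice, PLoS Comput. Biol. **13**, e1005583 (2017).

[4] P. Brémaud and L. Massoulié, Ann. Probab. **24**, 1563 (1996).

[5] A. Galves and E. Löcherbach, J. Stat. Phys. **151**, 896 (2013).

[6] J. Chevallier, A. Duarte, E. Löcherbach, and G. Ost, Stochastic Process. Appl. **129**, 1 (2019).

[7] J. L. Lebowitz and O. Penrose, J. Math. Phys. **7**, 98 (1966).

[8] R. Durrett and C. Neuhauser, Ann. Probab. **22**, 289 (1994).

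[9] A. L. Toom, in *Multicomponent Random Systems* (Dekker, New York, 1980), p. 549.

[10] J. M. Swart, R. Szabó, and C. Toninelli, *Peierls bounds from Toom contours*, arXiv:2202.10999.

[11] C. H. Bennett and G. Grinstein, Phys. Rev. Lett. **55**, 657 (1985).

[12] D.-J. Liu, X. Guo, and J. W. Evans, Phys. Rev. Lett. **98**, 050601 (2007).

[13] H. F. Weinberger, SIAM J. Math. Anal. **13**, 353 (1982).

[14] J. Gravner and D. Griffeath, Trans. Amer. Math. Soc. **340**, 837 (1993).

[15] R. Rado, J. London Math. Soc. **21**, 291 (1946).

[16] G. B. Ermentrout and J. B. McLeod, Proc. Roy. Soc. Edinburgh A **123**, 461 (1993).

[17] X. Chen, Adv. Differential Equations **2**, 125 (1997).

[18] J. Fang and X.-Q. Zhao, J. Eur. Math. Soc. **17**, 2243 (2015).

[19] C. M. Dafermos, Arch. Rational Mech. Anal. **52**, 1 (1973).

[20] A. de Maere and L. Ponselet, *Exponential decay of correlations for strongly coupled Toom probabilistic cellular automata*, arXiv:1110.1540.

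[21] V. Pernice, B. Staude, S. Cardanobile, and S. Rotter, PLoS Comput. Biol. **7**, e1002059 (2011).

[22] P. Berman and J. Simon, in *Proceedings of the 20th ACM Symposium on Theory of Computing* (1988), p. 66.
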